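# Minimax Estimation of the $L_1$ Distance from the Difference of Two Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$ distance between distributions $P,Q$ on $S$ symbols depends only on $P-Q$, and its maximum likelihood estimator (MLE) depends only on the difference of the two histograms. The estimator of Jiao, Han and Weissman, which enlarges the effective sample size by a logarithmic factor, needs each histogram separately. We show that this need is intrinsic, in the Poisson model with both distributions unknown. Given only the difference of two histograms of size $n$, the minimax squared error is $(1+o(1))S/(\pi n)$ as $S\to\infty$ and $n/S\to\infty$, and the MLE minus a constant attains it. We then determine how much further data restores the logarithm. With $m\le n$ additional, fully observed samples from each distribution, the minimax risk for all $S\ge2$ and $n\ge1$ is of order
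$$
1\wedge\frac{S}{n\kappa},\qquad \kappa=1+\frac{\ln S}{\ln\big(e+(n\wedge S\ln S)/m\big)}.
$$

## I. Introduction

### A. Problem formulation

Let $\mathcal M_S$ be the set of distributions on $S\ge2$ symbols, and let $P=(p_i)$ and $Q=(q_i)$ be unknown members of it. For $n\ge1$ and $0\le m\le n$, consider independent counts
$$
X_i\sim\mathsf{Poi}(np_i),\quad Y_i\sim\mathsf{Poi}(nq_i),\quad X_i'\sim\mathsf{Poi}(mp_i),\quad Y_i'\sim\mathsf{Poi}(mq_i).
$$
The statistician sees the differences $D_i=X_i-Y_i$ and the additional counts $X_i',Y_i'$. We study
$$
R(S,n,m)=\inf_{\hat L}\sup_{P,Q\in\mathcal M_S}\mathbb E\big(\hat L(D,X',Y')-\|P-Q\|_1\big)^2,
$$
where the infimum is over all estimators.

The case $m=0$ covers every procedure that uses only the difference of the empirical distributions. Examples are the MLE, every plug-in integral probability metric, and every statistic computed from linear sketches of $X-Y$, as in streaming algorithms for the $L_1$ distance [1]. The case $m=n$ is the usual two-sample problem, up to a factor of two in the sample size.

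### B. Effective sample size enlargement

For the usual problem, Valiant and Valiant [2] showed that the sample complexity at constant accuracy has order $S/\ln S$. Jiao, Han and Weissman [3] found the minimax rate $S/(n\ln n)$ for $n\gtrsim S/\ln S$ and $\ln n\lesssim\ln S$, against $S/n$ for the MLE. They describe this gain as an enlargement of the effective sample size. Their work builds on the method of approximation and moment matching [4]–[7].

Although $|p-q|$ is a function of one variable, the estimator in [3] is two-dimensional in two ways. It approximates $|p-q|$ near the origin by a bivariate polynomial, and elsewhere it chooses the approximation interval using $\hat p+\hat q$. Sections IV-B and IV-C of [3] show that certain simpler polynomial constructions fail. This leaves open whether some other estimator could dispense with the second coordinate of the data, and if not, how much information about that coordinate is required.

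We answer both questions. Throughout, put
$$
\varrho=\frac{n\wedge S\ln S}{m},\qquad \kappa=1+\frac{\ln S}{\ln(e+\varrho)},
$$
with $\varrho=\infty$ and $\kappa=1$ when $m=0$. Our contributions are as follows.

1. **The difference alone permits no enlargement.** If $S\to\infty$ and $n/S\to\infty$, then $R(S,n,0)\sim S/(\pi n)$, and the recentered MLE attains this constant (Theorems 1 and 2). For large $S$ and small $\epsilon$, even testing $P=Q$ against $\|P-Q\|_1\ge\epsilon$ takes order $S/\epsilon^2$ samples (Theorem 3).

2. **With $m\le n$ additional samples, the enlargement factor is of order $\kappa$** (Theorem 6). For $n\ge S\ln S$ and large $S$, this gives the following values.

| Additional samples $m$ | Order of the enlargement |
|---|---|
| $0$ | $1$ |
| $S^{1-\epsilon}$, fixed $\epsilon\in(0,1)$ | $1/\epsilon$ |
| $S/(\ln S)^{A}$, fixed $A\ge0$ | $\ln S/\ln\ln S$ |
| at least $S\ln S$ | $\ln S$ |

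3. **Two data sets that are each insufficient can suffice together.** Take $n=S/\sqrt{\ln S}$ and $m=S/(\ln S)^{100}$. Either data set alone leaves a risk bounded away from zero. Together they give a risk of order $\ln\ln S/\sqrt{\ln S}$.

Section II treats $m=0$ and Section III treats general $m$. Section IV compares the results with earlier approaches. Appendix A states auxiliary lemmas, and Appendices B–D contain the proofs.

*Notation:* The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal positive constants, which may change between occurrences. We write $\|\cdot\|$ for the total variation norm of a signed measure, and $\mathsf{TV}$ for half the norm of a difference. The Skellam law $\mathsf{Sk}(a,b)$ is that of the difference of independent $\mathsf{Poi}(a)$ and $\mathsf{Poi}(b)$ variables. For $a,b>0$ its mass function is
$$
\mathsf{Sk}_{a,b}(d)=e^{-a-b}(a/b)^{d/2}I_{|d|}(2\sqrt{ab}),\tag{1}
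$$
where $I_k$ is the modified Bessel function. For a single symbol we drop the index and set
$$
a=np,\quad b=nq,\quad s=a+b,\quad M(a,b)=\mathbb E|D|,\quad r=m/n.
$$

## II. Estimation from the Difference Alone

### A. Performance of the MLE

The MLE is $\hat L_0=n^{-1}\sum_i|D_i|$. Its bias is nonnegative, so subtracting half of the largest bias improves its worst case.

**Theorem 1.** *The maximum risk of $\hat L_0$ is at most $(2S+2)/n$. If $S\to\infty$ and $n/S\to\infty$, then*
$$
\sup_{P,Q\in\mathcal M_S}\mathbb E\Big(\hat L_0-\sqrt{\tfrac{S}{\pi n}}-\|P-Q\|_1\Big)^2\le(1+o(1))\frac{S}{\pi n}.
$$

### B. Minimax lower bound

Normal mixtures over both location and scale are not identifiable [8], because noise can be reinterpreted as signal. The next lemma is an exact counterpart for Poisson differences, valid at all intensities.

**Lemma 1.** *Let $a,b>0$, $z=\mathsf{Sk}_{a,b}(0)$, and*
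$$
\pi^0_{a,b}=\frac{\delta_{(a,b)}+z\,\delta_{(0,0)}}{1+z}.
$$
*There is a probability measure $\pi^1_{a,b}$ on $([0,a]\times\{0\})\cup(\{0\}\times[0,b])$ such that mixing $\mathsf{Sk}(x,y)$ over $\pi^0_{a,b}$ or over $\pi^1_{a,b}$ gives the same law. Under $\pi^1_{a,b}$,*
$$
\mathbb E|x-y|=\frac{M(a,b)}{1+z},\qquad \mathbb E(x-y)^2\le a+b+(a-b)^2.
$$

For large $a=b$, the MLE is almost pure bias under the first prior, and it is unbiased under the second. This leads to the exact constant.

**Theorem 2.** *If $S\to\infty$ and $n/S\to\infty$, then*
$$
R(S,n,0)=(1+o(1))\frac{S}{\pi n}.
$$

The same lemma applies to testing.

**Theorem 3.** *There are universal $c,S_0$ such that, if $S\ge S_0$ and $0<\epsilon\le c(1\wedge\sqrt{S/n})$, every test of $P=Q$ against $\|P-Q\|_1\ge\epsilon$ based on $D$ has worst-case error probabilities summing to at least $3/4$.*

By Theorem 1, thresholding the MLE succeeds once $n\ge CS/\epsilon^2$. Hence Theorem 3 is sharp in order.

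## III. Estimation with Additional Samples

### A. Construction of the optimal estimator

When $m$ is small, the additional sample cannot resolve individual probabilities. It still gives unbiased estimates of low-degree polynomials in $(a,b)$. We therefore approximate $|a-b|$ by functions of the form
$$
\sum_{i+j<K}a^ib^j\,\mathbb E g_{ij}(D).\tag{2}
$$
We use one such approximation for small intensities and another for large ones. The first rests on a representation of the bias of the MLE as a Laplace transform in the sample size.

**Lemma 2.** *Let $\Phi(\tau)=M(\tau a,\tau b)/\tau$ and $\psi(\theta)=a+b-2\sqrt{ab}\cos\theta$. For $\tau>0$,*
$$
\Phi(\tau)=|a-b|+\frac{4ab}{\pi}\int_0^\pi\frac{\sin^2\theta}{\psi(\theta)}\,e^{-\tau\psi(\theta)}\,d\theta,
$$
*where the last term is zero if $ab=0$.*

A linear combination of derivatives of $\Phi$ inserts a polynomial in $\psi$ into this integral. With $T_K$ the Chebyshev polynomial, we choose
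$$
F(x)=\frac{2\,[1-T_K(1-\frac{x}{2K})]}{Kx}=\sum_{j<K}f_jx^j,\qquad c_l=(-1)^l\sum_{j=l}^{K-1}j!f_j.\tag{3}
$$
Write $\nabla_\pm g(d)=g(d\pm1)-g(d)$ and $\chi(\omega)=1-\sqrt{1-\omega^2}$.

**Estimator Construction 1.** Let $K=\lfloor c_*\ln S/\ln(e+\varrho)\rfloor$, where $c_*\in(0,1)$ is a small universal constant. If $K=0$, output $\hat L_0\wedge2$.

Otherwise, split the additional sample at random into two halves and put $r_0=r/2$. For each symbol, let $W_0\sim\mathsf{Poi}(r_0s)$ be its pooled count in the first half. Let $\xi\sim\mathsf{Poi}(r_0a)$ and $\zeta\sim\mathsf{Poi}(r_0b)$ be its counts in the second half. Set
$$
W=\xi+\zeta,\qquad \Lambda=\frac nS\vee\frac{W_0}{r_0},\qquad \Omega=\sqrt{\frac{K}{\Lambda\vee K}}.
$$

1. If $\Lambda<K$, let
$$
g=\sum_{i+j<K}c_{i+j}\,r_0^{-i-j}\binom{\xi}{i}\binom{\zeta}{j}\big(\nabla_+^i\nabla_-^j|\cdot|\big)(D).
$$
2. If $\Lambda\ge K$, let
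$$
g=\frac2\pi\int_0^\Omega\Big[1-\cos(D\arcsin\omega)\sum_{j<K}\binom Wj\Big(\frac{\chi(\omega)}{r_0}\Big)^j\Big]\frac{d\omega}{\omega^2}.
$$

The estimator $\hat L$ is $n^{-1}\sum_ig_i$, clipped to $[0,2]$.

**Lemma 3.** *Let $K\ge1$ and $\Xi=1+r_0s/(W_0+K)$. For all $a,b\ge0$,*
$$
\big|\mathbb E[g\mid W_0]-|a-b|\big|\lesssim\sqrt{\frac{s+\Lambda}{K}},\qquad
\mathsf{Var}(g\mid W_0)\le\big(C(1+\varrho)\,\Xi\big)^{2K}(1+s+\Lambda).
$$

**Theorem 4.** *For $S\ge2$, $n\ge1$ and $0\le m\le n$, the maximum risk of $\hat L$ is at most a universal constant times $1\wedge S/(n\kappa)$.*

### B. Minimax lower bound

We need two priors that agree on all functions of the form (2). Matching finitely many moments does not achieve this, since the $g_{ij}$ are arbitrary. An error of order $e^{-K}$ is also too large, since $K$ may stay bounded while the number of symbols grows. The second part of the next lemma gives exact agreement.

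**Lemma 4.** *There are universal $c,C,\gamma_0,K_0$ with the following property. Let $0<\gamma\le\gamma_0$, let $K\ge K_0$ be an integer, and let $\alpha\ge1/(4K)$. Put*
$$
\beta=\alpha\vee K,\qquad h=\gamma\sqrt{\alpha/K}.
$$
*There are two pairs $(\pi_0,\pi_1)$ of probability measures on $[0,3\beta]^2$, all invariant under exchanging $a$ and $b$. Each pair has a common mean and satisfies*
$$
\mathbb E_{\pi_1}|a-b|-\mathbb E_{\pi_0}|a-b|\ge ch,\qquad \mathbb E_{\pi_k}(a-b)^2\le Ch^2\quad(k=0,1).\tag{4}
$$

1. *For the first pair, $\mathbb E_{\pi_k}(a-\alpha)^2\le Ch^2$. For every $x\in[1,2]$, the two mixtures of $\mathsf{Poi}(xa)\otimes\mathsf{Poi}(xb)$ are within $e^{-K}$ in $\mathsf{TV}$.*
2. *For the second pair, $\mathbb E_{\pi_k}(a-\alpha)^2\le Ch^2\beta/K$, and*
$$
\int a^ib^j\,\mathsf{Sk}_{a,b}(d)\,d(\pi_1-\pi_0)=0\qquad\text{for all }d\in\mathbb Z,\ i+j<K.\tag{5}
$$

**Theorem 5.** *For $S\ge2$, $n\ge1$ and $0\le m\le n$, we have $R(S,n,m)\gtrsim1\wedge S/(n\kappa)$.*

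Theorems 4 and 5 together determine the minimax rate.

**Theorem 6.** *Uniformly over $S\ge2$, $n\ge1$ and $0\le m\le n$,*
$$
R(S,n,m)\asymp1\wedge\frac Sn\left(1+\frac{\ln S}{\ln\big(e+(n\wedge S\ln S)/m\big)}\right)^{-1}.
$$
*In particular, if $S\to\infty$ and $n\ln S/S\to\infty$, then $R(S,n,m)=O(S/(n\ln S))$ if and only if $m/(n\wedge S\ln S)$ stays bounded away from zero.*

## IV. Comparison with Other Approaches

### A. Lower bounds for restricted estimators

The closest earlier statement is [3, Lemma 6]. It shows that a polynomial in $p-q$ of logarithmic degree cannot have the pointwise accuracy needed in [3]. That statement restricts the function being estimated without bias. Theorem 2 restricts only the data, and applies to all estimators, additive or not. Another result, [3, Lemma 8], concerns plug-in rules with $Q$ known.

The general lower bound of [3] has order $S/(n\ln n)$. Within its range, Theorem 5 is larger by an unbounded factor whenever $\varrho\to\infty$ and $n\ln S/S\to\infty$. At $m=n$, Theorem 6 recovers the rate of [3] in the form $1\wedge S/(n\ln S)$, with no upper restriction on $n$.

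### B. Closeness testing

With both histograms, testing $P=Q$ takes order $S^{2/3}/\epsilon^{4/3}\vee\sqrt S/\epsilon^2$ samples [9]. The statistic in [9] centers and scales $(X_i-Y_i)^2$ using $X_i+Y_i$. Theorem 3 shows that all of the saving over learning is lost without these sums. Our hard instances contain one symbol of large mass, and we make no claim for classes that exclude such symbols. Garg *et al.* [10] prove linear lower bounds for testing in a different setting, where the samples are not identically distributed.

### C. Sources of the techniques

Extrapolation in the sample size underlies the estimators of unseen species in [11] and the data amplification method of [12]. Chebyshev polynomials were used for support size estimation in [13]. The integral in Lemma 2 is of the kind familiar from the spectral theory of the M/M/1 queue [14]. The second branch of our estimator follows the Fourier approach of [4], except that the noise level is unknown. The first pair in Lemma 4 is a version of the usual moment-matching priors [3]–[6]. The main new step in the lower bound is the correction that produces the exact identities (5).

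## Appendix A: Auxiliary Lemmas

**Lemma 5.** *The following bounds hold for $v>0$.*

1. *$\|\partial_a^k\mathsf{Poi}(a)\|\le2^k\wedge(k/a)^{k/2}$ for $k\ge1$.*
2. *If $a,b,a',b'\ge v$, then*
$$
\mathsf{TV}(\mathsf{Sk}(a,b),\mathsf{Sk}(a',b'))\le\frac{|(a-b)-(a'-b')|}{\sqrt v}+\frac{|a-a'|+|b-b'|}{v}.
$$
3. *If $u\in\mathbb Z$ and $a,a+u\ge v$, then $\mathsf{TV}(u+\mathsf{Sk}(a,b),\mathsf{Sk}(a+u,b))\le|u|/v$.*

The next lemma is a squared-error form of the method of two fuzzy hypotheses [15].

**Lemma 6.** *Suppose two priors give probability at least $1-\eta_0$ to $\{\|P-Q\|_1\le x\}$ and $\{\|P-Q\|_1\ge x+\Delta\}$, respectively. If the induced laws of the data are within $\eta_1$ in $\mathsf{TV}$, then the minimax risk is at least $(1-\eta_1-2\eta_0)\Delta^2/4$.*

**Lemma 7.** *In (3), $F(0)=1$ and $|c_l|\le e^K$. For $x>0$, we have $|F(x)|e^{-x}\le1\wedge4/(Kx)$.*

**Lemma 8.** *Let $W\sim\mathsf{Poi}(\lambda)$, $y>0$, and let $K\ge1$ be an integer. Then*
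$$
\Big\|\sum_{j<K}\binom Wjy^j\Big\|_{L^2}\le e^K\Big(1\vee\frac{y(\lambda+K)}K\Big)^K,\qquad
\mathbb E\Big(1+\frac{\lambda}{W+K}\Big)^{2K}\le9^K.
$$

## Appendix B: Proofs of Main Theorems

All our priors have the following form. We draw intensities $(a_i,b_i)$ for $S'\le S-1$ symbols and put $A=\sum_{i\le S'}a_i$ and $B=\sum_{i\le S'}b_i$. Symbol $S$, called the *reservoir*, receives $(n-A,n-B)$. Any remaining symbols receive $(0,0)$. When $A,B\le n$, dividing by $n$ gives $P,Q\in\mathcal M_S$ with
$$
n\|P-Q\|_1=\sum_{i\le S'}|a_i-b_i|+|A-B|.\tag{6}
$$

### A. Proof of Theorem 1

For one symbol, $\mathsf{Var}|D|\le s$ and
$$
0\le M(a,b)-|a-b|\le\mathbb E|D-(a-b)|\le\sqrt s.
$$
Since $\sum_is_i=2n$ and $\sum_i\sqrt{s_i}\le\sqrt{2nS}$, the first claim follows.

The variable $(D-a+b)/\sqrt s$ has unit variance and is asymptotically standard normal along every sequence with $s\to\infty$. So for each $\epsilon>0$ there is $C_\epsilon$ with
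$$
\mathbb E|D-(a-b)|\le(\sqrt{2/\pi}+\epsilon)\sqrt s+C_\epsilon.
$$
When $n/S\to\infty$, the bias of $\hat L_0$ therefore lies in $[0,(2+o(1))\sqrt{S/(\pi n)}]$, uniformly in $P,Q$. Its variance is at most $2/n=o(S/n)$. ∎

### B. Proof of Theorem 2

Only the lower bound remains. We apply Lemma 1, adding a random drift so that the reservoir does not reveal which prior is in use.

Fix $\delta\in(0,1/2)$ and $w\ge1$. Put $S'=S-1$ and $v=(1-\delta)n$. Let $U$ be uniform on $\{1,\dots,\lceil w\sqrt n\rceil\}$, and define $A_U,B_U>0$ by
$$
A_U-B_U=U,\qquad A_UB_U=v^2.
$$
Both equal $v+O(\sqrt n)$. Under hypothesis $H_k$, $k=0,1$, draw $U$ and then draw the $(a_i,b_i)$ independently from $\pi^k_{A_U/S',\,B_U/S'}$. For large $n$, both reservoir intensities are at least $\delta n/2$. The number $z$ in Lemma 1 tends to zero uniformly in $U$.

*Separation.* Under $H_0$, we have $\|P-Q\|_1\le2U/n=o(\sqrt{S/n})$. Under $H_1$ and given $U$, the variables $|a_i-b_i|$ are independent with second moment $O(n/S)$. By Lemma 1 and the central limit theorem, their mean is $(2+o(1))\sqrt{v/(\pi S)}$. Thus (6) and Chebyshev's inequality give
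$$
\|P-Q\|_1\ge(2-o_P(1))\sqrt{\frac{(1-\delta)S}{\pi n}}.\tag{7}
$$

*Indistinguishability.* Let $\mathbf D=(D_1,\dots,D_{S'})$, $V=\sum_{i\le S'}D_i$ and $Z=V+D_S$. The data are equivalent to $(\mathbf D,Z)$. By Lemma 1, $(U,\mathbf D)$ has the same law under both hypotheses, and $V=O_P(\sqrt n)$. We claim that under either hypothesis,
$$
\mathsf{TV}\big(\mathrm{Law}(\mathbf D,Z),\ \mathrm{Law}(\mathbf D)\otimes\mathsf{Sk}(n,n)\big)\le C/w+o(1).\tag{8}
$$

Under $H_1$, each $(a_i,b_i)$ lies on an axis, so
$$
\mathbb E(V-A+B)^2=\mathbb E(A+B)=O(\sqrt{nS})=o(n).
$$
Given the intensities and $\mathbf D$, the law of $Z$ is $V+\mathsf{Sk}(n-A,n-B)$. By parts 3 and 2 of Lemma 5, its distance from $\mathsf{Sk}(n,n)$ tends to zero in probability. This proves (8) under $H_1$.

Under $H_0$, the fraction of empty symbols tends to zero in probability. Hence $A-B=U+o_P(\sqrt n)$ and $A,B=v+o_P(n)$. Let $N_1\sim\mathsf{Sk}(v,v)$ and $N_2\sim\mathsf{Sk}(\delta n,\delta n)$ be independent of each other and of everything else. By Lemma 5, replacing $D_S$ by $N_2-U$ changes the law of $(U,\mathbf D,D_S)$ by $o(1)$. Make this replacement.

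Given $U$, each $D_i$ with $i\le S'$ has mass function proportional to
$$
(1+\mathbb 1\{d=0\})\,\mathsf{Sk}_{A_U/S',B_U/S'}(d).
$$
Since $A_UB_U$ is constant, (1) shows that $V$ is sufficient for $U$. Thus $\mathbf D$ and $Z$ are conditionally independent given $V$, and it suffices to prove (8) with $V$ in place of $\mathbf D$.

By Lemma 5 again, $(U,V)$ is within $o(1)$ in $\mathsf{TV}$ of $(U,U+N_1)$. So $(V,Z)$ is within $o(1)$ of $(U+N_1,N_1+N_2)$. Shifting $U$ by $N_1$ changes its law by at most $|N_1|/(w\sqrt n)$. Therefore $(V,Z)$ is within $\sqrt2/w+o(1)$ of $\mathrm{Law}(U)\otimes\mathsf{Sk}(n,n)$. The same bound holds between $\mathrm{Law}(V)$ and $\mathrm{Law}(U)$, and (8) follows.

Lemma 6, (7) and (8) give
$$
\liminf\frac nS\,R(S,n,0)\ge\frac{(1-C/w)(1-\delta)}{\pi}.
$$
Let $w\to\infty$ and $\delta\to0$. ∎

### C. Proof of Theorem 3

Take $S'=S-1$ and $\alpha=\delta n/S'$, where $\delta<1/2$ is a small constant. Under $H_k$, draw the intensities independently from $\pi^k_{\alpha,\alpha}$. Then $P=Q$ under $H_0$, and $(D_i)_{i\le S'}$ has the same law under both hypotheses.

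In both cases $A,B\le\delta n$ and $\mathbb E(a_i-b_i)=\mathbb ED_i=0$. Hence $\mathbb E(A-B)^2\le2\delta n$. By Lemma 5, the conditional law of $D_S$ is on average within $2\sqrt\delta+4\delta$ of $\mathsf{Sk}(n,n)$. For small $\delta$, the two laws of the data are therefore within $1/8$.

Hölder's inequality gives
$$
M(\alpha,\alpha)\ge\frac{(2\alpha)^{3/2}}{(2\alpha+12\alpha^2)^{1/2}}\gtrsim\alpha\wedge\sqrt\alpha.
$$
So under $H_1$, the variable $|a_i-b_i|$ has mean $\gtrsim\alpha\wedge\sqrt\alpha$ and second moment at most $\alpha^2\wedge2\alpha$. For large $S$, Chebyshev's inequality gives $\|P-Q\|_1\ge c(1\wedge\sqrt{S/n})$ with probability at least $7/8$. The two error probabilities sum to at least $1-1/8-1/8$. ∎

### D. Proof of Theorem 4

If $K=0$, then $\kappa\asymp1$ and Theorem 1 applies. Otherwise $K\asymp\kappa$. Because of the clipping, we may assume $S\le nK$.

Condition on all the counts $W_{0,i}$. The $g_i$ are then independent, and $\sum_i\mathbb E\Lambda_i\le3n$. By Lemma 3 and the Cauchy–Schwarz inequality, the expected squared conditional bias of $\sum_ig_i$ is $O(Sn/K)$.

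The variable $\Xi$ decreases in $W_0$ and $\Lambda$ increases, so $\mathbb E[\Xi^{2K}\Lambda]\le\mathbb E\Xi^{2K}\,\mathbb E\Lambda$. By Lemmas 3 and 8, the expected conditional variance of $\sum_ig_i$ is at most
$$
(C(1+\varrho))^{2K}(S+n).
$$
For small $c_*$, the first factor is at most $\sqrt S$. Since $S+n\le2nK$ and $K^2\le\ln^2S\lesssim\sqrt S$, this variance is also $O(Sn/K)$. Dividing by $n^2$ completes the proof. ∎

### E. Proof of Theorem 5

For bounded $S$, take $Q=(\frac12,\frac12,0,\dots)$. Compare $P=Q$ with $P=(\frac12+x,\frac12-x,0,\dots)$, where $x=c/\sqrt n$. The Kullback–Leibler divergence between the laws of all the counts is $O(c^2)$, so Lemma 6 gives $R\gtrsim1/n$. We may therefore assume that $S$ exceeds a large constant.

Let $\varrho_0$ and the integer $K_1\ge K_0$ be large constants, and set
$$
K=K_1+\begin{cases}\lceil2\ln S\rceil,&\varrho\le\varrho_0,\\ \lceil4\ln S/\ln\varrho\rceil,&\varrho>\varrho_0,\end{cases}
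\qquad S'=(S-1)\wedge\lfloor nK\rfloor,\qquad\alpha=\frac n{4S'}.
$$
Then $K\asymp\kappa$, $\alpha\ge1/(4K)$, and $S'$ exceeds a large constant. Also $\beta\le(n/S)\vee K$ and $\beta\le4K^2\alpha$. Use the first pair in Lemma 4 if $\varrho\le\varrho_0$, and the second pair otherwise. The constant $\gamma$ will be chosen below.

*Step 1: one symbol.* We claim that the two laws of $(D,X',Y')$ for one symbol are within $2S^{-2}$ in $\mathsf{TV}$.

For the first pair, this follows from Lemma 4 with $x=1+r$. Indeed, $(X+X',Y+Y')$ is sufficient for the four counts.

For the second pair and $m=0$, the laws coincide by (5). For $m>0$, expand the joint mass function of $(X',Y')$ as a power series in $(a,b)$. Summed over all values of $(X',Y')$, the absolute values of the terms of degree $j$ total at most $(2r(a+b))^j/j!$. By (5), the terms with $j<K$ contribute nothing. The distance is thus at most
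$$
\sum_{j\ge K}\frac{(12r\beta)^j}{j!}\le\sum_{j\ge K}\Big(\frac{33r\beta}{K}\Big)^j.
$$
Since $r\le1/\varrho$ and $m/S\le(\ln S)/\varrho$,
$$
\frac{r\beta}K\le r\vee\frac m{SK}\le\frac{\ln\varrho}\varrho.\tag{9}
$$
For large $\varrho_0$, the sum is at most $2\varrho^{-K/2}\le2S^{-2}$.

*Step 2: the reservoir.* In both cases, Lemma 4, the bound $\beta\le4K^2\alpha$ and (9) give
$$
\mathbb E_{\pi_k}(a-b)^2\le C\gamma^2\alpha,\qquad \mathbb E_{\pi_k}(a-\alpha)^2\le C\gamma^2\big(\alpha^2\wedge\alpha/r\big).
$$
Draw the $S'$ intensity pairs independently from $\pi_k$. The mean $\bar A=\mathbb EA=\mathbb EB$ does not depend on $k$, and it is at most $n/2$ for small $\gamma$. Moreover,
$$
\mathbb E|A-B|\le C\gamma\sqrt n,\qquad \mathbb E|A-\bar A|=\mathbb E|B-\bar A|\le C\gamma\big(n\wedge\sqrt{n/r}\big).\tag{10}
$$
Condition each prior on $\{A,B\le3n/4\}$, an event of probability at least $1-C\gamma$.

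On this event, compare the law of $(D_S,X_S',Y_S')$ with its law at the fixed intensities $(n-\bar A,n-\bar A)$. By Lemma 5, the distance is at most
$$
C\frac{|A-B|}{\sqrt n}+C\Big(\frac1n+\sqrt{\frac rn}\Big)\big(|A-\bar A|+|B-\bar A|\big).
$$
By (10), this has mean $O(\gamma)$. Together with Step 1, the two laws of all the data are within $2/S+C\gamma$. Fix $\gamma$ small enough that this is at most $1/5$.

*Step 3: separation.* By (4) and (6), under either prior,
$$
\mathbb E\big|\,n\|P-Q\|_1-S'\,\mathbb E_{\pi_k}|a-b|\,\big|\le C\sqrt{S'}\,h.
$$
The two centers differ by at least $cS'h$. Since $S'$ is large, Lemma 6 applies with $\eta_0=1/10$ and $\Delta=cS'h/(2n)$. Hence
$$
R(S,n,m)\gtrsim\Big(\frac{S'h}n\Big)^2=\frac{\gamma^2S'}{4nK}\asymp1\wedge\frac S{n\kappa}.\qquad∎
$$

## Appendix C: Proofs of Main Lemmas

### A. Proof of Lemma 1

Take a unit-rate Poisson process with arrival times $\Gamma_1<\Gamma_2<\cdots$, and put $\Gamma_0=0$. Let $X$ count its arrivals in $[0,a]$, and let $Y\sim\mathsf{Poi}(b)$ be independent of it. Then $\{X\ge Y\}=\{\Gamma_Y\le a\}$. On this event, the strong Markov property shows that $X-Y$ is conditionally $\mathsf{Poi}(a-\Gamma_Y)$ given $\Gamma_Y$.

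The restriction of $\mathsf{Sk}(a,b)$ to $\{d\ge0\}$ is therefore a positive mixture of the laws $\mathsf{Sk}(x,0)$ with $0\le x\le a$. In the same way, its restriction to $\{d\le0\}$ is a positive mixture of the laws $\mathsf{Sk}(0,y)$ with $0\le y\le b$. The two restrictions sum to $\mathsf{Sk}(a,b)+z\delta_0$. Add the two mixing measures and divide by $1+z$ to obtain $\pi^1_{a,b}$.

On the axes, $\mathbb E[|D|\mid x,y]=|x-y|$ and $\mathbb E[D^2\mid x,y]\ge(x-y)^2$. Averaging gives the moment claims. ∎

### B. Proof of Lemma 2

Assume $ab>0$, the other case being immediate. The identity $\mathbb E[Xf(X)]=a\,\mathbb Ef(X+1)$ gives
$$
M=a\,\mathbb E\,\mathrm{sgn}(D+1)-b\,\mathbb E\,\mathrm{sgn}(D-1).
$$
Differentiating the Poisson weights gives
$$
\partial_aM=\mathbb E\,\mathrm{sgn}(D+1)-\mathbb P(D=-1),\qquad
\partial_bM=-\mathbb E\,\mathrm{sgn}(D-1)-\mathbb P(D=1).
$$
Now use (1) and the formula $I_1(x)=\frac x\pi\int_0^\pi e^{x\cos\theta}\sin^2\theta\,d\theta$:
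$$
a\partial_aM+b\partial_bM-M=-2\sqrt{ab}\,e^{-a-b}I_1(2\sqrt{ab})=-\frac{4ab}\pi\int_0^\pi e^{-\psi}\sin^2\theta\,d\theta.
$$
At $(\tau a,\tau b)$, this reads $\Phi'(\tau)=-\frac{4ab}\pi\int_0^\pi e^{-\tau\psi}\sin^2\theta\,d\theta$. Integrate from $\tau$ to infinity and use $\Phi(\infty)=|a-b|$. ∎

### C. Proof of Lemma 3

All expectations are conditional on $W_0$, which is independent of $(D,\xi,\zeta)$.

*Bias when $\Lambda<K$.* We have
$$
\partial_\tau^lM(\tau a,\tau b)\big|_{\tau=1}=\mathbb E\big[\big((a\nabla_++b\nabla_-)^l|\cdot|\big)(D)\big],\qquad
\mathbb E\binom\xi i\binom\zeta j=\frac{(r_0a)^i(r_0b)^j}{i!\,j!}.
$$
Leibniz's rule and Lemma 2 give
$$
\mathbb Eg=\sum_{j<K}(-1)^jf_j\Phi^{(j)}(1)=|a-b|+\frac{4ab}\pi\int_0^\pi\frac{\sin^2\theta}\psi F(\psi)e^{-\psi}\,d\theta.
$$
Put $u=\sqrt{ab}$. Then $\psi\ge4u\sin^2(\theta/2)$, which is at least both $u\sin^2\theta$ and $4u\theta^2/\pi^2$. By Lemma 7, the absolute bias is at most
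$$
\frac{4u}\pi\int_0^\infty\Big(1\wedge\frac{\pi^2}{Ku\theta^2}\Big)d\theta=8\sqrt{u/K}\le8\sqrt{s/K}.
$$

*Bias when $\Lambda\ge K$.* Put $t=a-b$. The characteristic function of $D$ gives $\mathbb E\cos(D\arcsin\omega)=e^{-s\chi(\omega)}\cos t\omega$. Hence
$$
\mathbb Eg=\frac2\pi\int_0^\Omega\frac{1-\cos(t\omega)\,\mathbb P(\mathsf{Poi}(s\chi(\omega))<K)}{\omega^2}\,d\omega.
$$
Compare this with $|t|=\frac2\pi\int_0^\infty(1-\cos t\omega)\,\omega^{-2}d\omega$. By Markov's inequality and $\chi(\omega)\le\omega^2$, the absolute bias is at most
$$
\frac4{\pi\Omega}+\frac2\pi\int_0^\infty\frac{1\wedge(s\omega^2/K)}{\omega^2}\,d\omega=\frac4\pi\cdot\frac{\sqrt\Lambda+\sqrt s}{\sqrt K}.
$$

*Variance.* Write $g=\phi(D)+g'$, where $\phi(D)$ retains only the term of index zero in the defining sum.

In the first branch, $\phi(d)=c_0|d|$ is $e^K$-Lipschitz. In the second branch,
$$
\phi'(d)=\frac2\pi\int_0^{\arcsin\Omega}\sin(d\theta)\,\frac{\theta\cos\theta}{\sin^2\theta}\,\mathrm d\theta.
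$$
This is bounded by a universal constant, because $\theta\cos\theta/\sin^2\theta=1/\theta+O(1)$ on $(0,\pi/2]$. In both branches, therefore, $\mathsf{Var}\,\phi(D)\le Ce^{2K}s$.

An $l$-fold difference of $|\cdot|$ is bounded by $2^l$ when $l\ge1$. Using this and Vandermonde's identity in the first branch, and $\chi(\omega)\le\omega^2$ in the second, we get
$$
|g'|\le\frac{e^K}\Omega\sum_{j<K}\binom Wjy^j,\qquad y=\frac{2\Omega^2}{r_0}.
$$
Since $K\le\ln S$,
$$
\frac{y(r_0s+K)}K\le2\,\Xi\,\frac{W_0+K}{r_0(\Lambda\vee K)}\le2\,\Xi\Big(1+\frac{2(n\wedge SK)}m\Big)\le2\,\Xi\,(1+2\varrho).
$$
Lemma 8 and $\Omega^{-2}\le1+\Lambda$ finish the proof. ∎

### D. Proof of Lemma 4

We construct two signed measures of total mass zero and then normalize their positive and negative parts. Throughout, $K_0\ge8$ is large and $\gamma_0$ is small. No constant depends on $\gamma$.

*Step 1: a measure with vanishing moments.* Let $k$ be the probability density proportional to $(\sin(x/6)/x)^6$. It has a finite fourth moment, and its Fourier transform vanishes outside $(-1,1)$. So the Fourier transform of $\mu(dx)=k(x)\cos(2x)\,dx$ vanishes on $[-1,1]$. In particular $\mu$ has mass zero, and
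$$
\iint|x-y|\,d\mu\,d\mu=-2\int\mu((-\infty,u])^2\,du=:-g_0<0.
$$
Let $\nu$ be the image of $\mu$ under
$$
a(x)=\Big(\sqrt\alpha+\gamma\sqrt K\sin\frac x{2K}\Big)^2.
$$
Then $\|\nu\|\le1$, and $|a-\alpha|\le\ell:=3\gamma\sqrt{\beta K}$ on its support. A polynomial of degree at most $K$ in $a(x)$ has all its frequencies in $[-1,1]$, so $\nu$ annihilates it. Taylor's theorem at $\alpha$ gives
$$
\Big|\int f\,d\nu\Big|\le\big(3e\gamma\sqrt{\beta/K}\big)^K\sup|f^{(K)}|,\tag{11}
$$
where the supremum is over the range of $a(x)$.

Since $|\sin y-y|\le y^2/2$ and $\alpha K\ge1/4$,
$$
|a(x)-\alpha-hx|\le hx^2(K^{-1}+\gamma).
$$
Consequently,
$$
\iint|a-b|\,d\nu\,d\nu\le-\frac{g_0h}2,\qquad\int(a-\alpha)^2\,d|\nu|\le Ch^2.\tag{12}
$$

Our first signed measure is $\nu\otimes\nu$. By (11) and part 1 of Lemma 5,
$$
\Big\|\int\mathsf{Poi}(xa)\,d\nu(a)\Big\|\le(C\gamma)^K\qquad(1\le x\le2).\tag{13}
$$
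Here we use the bound $2^K$ of Lemma 5 if $\alpha\le K$. If $\alpha>K$, we use its other bound together with $a\ge\alpha/2$.

*Step 2: removing the small counts.* Put $J=\lceil\beta/(128K)\rceil$ and $N=2KJ$. Then $N\le2K+\alpha/64\le3\beta$. Let $L_0,\dots,L_{N-1}$ be the Lagrange basis for the nodes $0,\dots,N-1$, and define
$$
\tilde\nu=\nu-\sum_{j<N}w_j\delta_j,\qquad w_j=\int e^{j-a}L_j(a)\,d\nu(a).
$$
This measure is supported in $[0,3\beta]$ and satisfies
$$
\int e^{-a}f(a)\,d\tilde\nu(a)=0\quad\text{for every polynomial }f\text{ of degree less than }N.\tag{14}
$$
On the complex disc $|z-\alpha|\le\beta/2$,
$$
\sum_j|L_j(z)|\le\frac{(2(|z|+N))^{N-1}}{(N-1)!}\le8^Ne^{(|z|+N)/4}.
$$
It follows that
$$
\sum_j|e^{j-z}L_j(z)|\le e^{4N-3\alpha/4+5\beta/8}\le e^{9K-\alpha/16}.
$$
Expand $\sum_j\mathrm{sgn}(w_j)e^{j-z}L_j(z)$ in powers of $z-\alpha$. The terms of degree at most $K$ vanish under $\nu$. Cauchy's estimate and $2\ell/\beta\le6\gamma$ then give
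$$
\|\tilde\nu-\nu\|\le(C\gamma)^Ke^{-\alpha/16}.\tag{15}
$$

*Step 3: exponential shifts.* Let $\mathcal T$ denote convolution with the law of minus a standard exponential variable. For $1\le j\le N$, the density of $\mathcal T^j\tilde\nu$ at a point $x<0$ is
$$
\int\frac{(a-x)^{j-1}}{(j-1)!}\,e^{x-a}\,d\tilde\nu(a),
$$
which is zero by (14). Thus $\mathcal T^j\tilde\nu$ is still supported in $[0,3\beta]$.

The Gamma density of shape $J$ is unimodal with maximum at most $J^{-1/2}$. Its distributional derivative therefore has norm at most $2J^{-1/2}$. Let $\Gamma_{JK}$ be a Gamma variable of shape $JK$, whose density is a $K$-fold convolution of that density. For smooth $f$ with $|f|\le1$, the function $a\mapsto\mathbb Ef(a-\Gamma_{JK})$ has $K$th derivative bounded by $(2/\sqrt J)^K$. By (11), (15) and $\beta/K\le128J$,
$$
\|\mathcal T^{JK}\tilde\nu\|\le(C\gamma)^K.\tag{16}
$$

*Step 4: exact agreement.* Put $H=\mathcal T^J\otimes\mathcal T^J$. Our second signed measure is
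$$
\sigma=\sum_{j<K}\binom{2K}jH^j(I-H)^{2K-j}\,(\tilde\nu\otimes\tilde\nu).
$$
It is symmetric. It is supported in $[0,3\beta]^2$, because the polynomial in $H$ has degree at most $2K=N/J$.

Consider the entire function
$$
\hat\sigma(z,w)=\int e^{a(z-1)+b(w-1)}\,d\sigma.
$$
For $\Re z,\Re w>0$, applying $H$ multiplies such a transform by $(zw)^{-J}$. By analytic continuation, $\hat\sigma$ equals $(1-(zw)^{-J})^K$ times a function analytic on $\{zw\ne0\}$. All its derivatives of order less than $K$ therefore vanish on $\{zw=1\}$. For $|z|=1$ and $i+j<K$, this says that
$$
\sum_dz^d\int a^ib^j\,\mathsf{Sk}_{a,b}(d)\,d\sigma=0.
$$
Taking Fourier coefficients gives (5) for $\sigma$. Taking $z=1$ shows that $\sigma$ annihilates $1$, $a$ and $b$.

*Step 5: the correction is small.* Let $\sigma'=\sigma-\nu\otimes\nu$. In the binomial expansion of $I=(H+(I-H))^{2K}$, every term omitted from $\sigma$ contains $H^K$. By (15) and (16),
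$$
\|\sigma'\|\le9^K\|\mathcal T^{JK}\tilde\nu\|^2+3\|\tilde\nu-\nu\|\le(C\gamma)^K.
$$

The polynomial in $H$ that defines $\sigma$ has absolute coefficients summing to at most $9^K$. Each power of $H$ in it adds to $a-b$ an independent centered variable with fourth moment $O(N^2)$. Using (15) and $\beta\le4K^2\alpha$, we obtain
$$
\int(a-b)^4\,d|\sigma'|\le C^K\big(\ell^4+\beta^4e^{-\alpha/16}+N^2\big)\le C^K\alpha^2,
$$
where powers of $K$ have been absorbed into $C^K$. Since $K\ge8$ and $\gamma$ is small, the Cauchy–Schwarz inequality gives
$$
\int(a-b)^2\,d|\sigma'|\le(C\gamma)^{K/2}\alpha\le\gamma h^2,\qquad\int|a-b|\,d|\sigma'|\le\sqrt\gamma\,h.\tag{17}
$$
The bound on the support also gives
$$
\int(a-\alpha)^2\,d|\sigma'|\le9\beta^2(C\gamma)^K\le h^2\beta/K.\tag{18}
$$

*Step 6: normalization.* Let $\varsigma$ be either $\nu\otimes\nu$ or $\sigma$. By (12) and (17),
$$
\int|a-b|\,d\varsigma\le-\frac{g_0h}4,\qquad\int(a-b)^2\,d|\varsigma|\le Ch^2,\qquad\|\varsigma\|\le2.
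$$
The first two bounds and the Cauchy–Schwarz inequality imply $\|\varsigma\|\ge c$. Set $\pi_0=2\varsigma_+/\|\varsigma\|$ and $\pi_1=2\varsigma_-/\|\varsigma\|$. These are symmetric probability measures with a common mean, and they satisfy (4). The claims for the first pair follow from (12) and (13). The claims for the second follow from (12), (18) and Step 4. ∎

## Appendix D: Proofs of Auxiliary Lemmas

### A. Proof of Lemma 5

1. We have $\partial_a\mathsf{Poi}(a)=(\delta_1-\delta_0)*\mathsf{Poi}(a)$, with norm $\mathbb E|X/a-1|\le2\wedge a^{-1/2}$ for $X\sim\mathsf{Poi}(a)$. The $k$th derivative is the $k$-fold convolution of $(\delta_1-\delta_0)*\mathsf{Poi}(a/k)$.

2. On $[v,\infty)^2$, each first partial derivative of $\mathsf{Sk}(a,b)$ has norm at most $v^{-1/2}$. The same convolution formula gives $(\partial_a+\partial_b)\mathsf{Sk}=-\partial_a\partial_b\mathsf{Sk}$, which has norm at most $1/v$. Move diagonally from $(a,b)$ by $(a'-a)\vee(b'-b)$, and then parallel to an axis to reach $(a',b')$. This path stays in $[v,\infty)^2$, and its second segment has length $|(a-b)-(a'-b')|$.

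3. We have $\delta_1*\mathsf{Poi}(a)=\mathsf{Poi}(a)+\partial_a\mathsf{Poi}(a)$. By Taylor's theorem and part 1, this differs from $\mathsf{Poi}(a+1)$ by at most $1/a$ in norm. Iterate $|u|$ times. ∎

### B. Proof of Lemma 6

Restrict the priors to the two stated events, without renormalizing. The resulting measures on the data have a common part of mass at least $1-\eta_1-2\eta_0$. For every value of $\hat L$,
$$
(\hat L-x)_+^2+(x+\Delta-\hat L)_+^2\ge\Delta^2/2.
$$
Integrate over the common part and average the two Bayes risks. ∎

### C. Proof of Lemma 7

For $x=4K\sin^2\phi$, we have $F(x)=\sin^2(K\phi)/(K\sin\phi)^2$. This gives $F(0)=1$ and the required bound on $(0,4K]$.

For $x>4K$, the inequality $|T_K(y)|\le(2|y|)^K/2$, valid for $|y|\ge1$, gives
$$
|F(x)|\le\frac{2(x/K)^K}{Kx}\le\frac{2e^x}{Kx}.
$$

Finally, $T_K^{(j)}(1)=\prod_{i<j}\frac{K^2-i^2}{2i+1}$ implies $|f_j|\le2K^j/(2j+2)!$. Hence $\sum_jj!|f_j|\le\sum_jK^j/j!=e^K$. ∎

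### D. Proof of Lemma 8

For $j<K$, the falling factorial $(W)_j$ satisfies
$$
\mathbb E(W)_j^2=\sum_i\binom ji^2i!\,\lambda^{2j-i}\le\lambda^j(\lambda+j)^j\le(\lambda+K)^{2j}.
$$
So the $L^2$ norm in question is at most $\sum_{j<K}(y(\lambda+K))^j/j!$, which gives the first bound.

For the second, use
$$
\prod_{j=1}^{2K}(W+j)\le(2(W+K))^{2K},\qquad\mathbb E\prod_{j=1}^{2K}\frac\lambda{W+j}\le1.
$$
These show that $\lambda/(W+K)$ has $L^{2K}$ norm at most $2$. The triangle inequality completes the proof. ∎
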